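# A sharp computational threshold for dimension reduction of conditional average treatment effects with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**: Dimension reduction allows a conditional average treatment effect to be estimated without a propensity score model, but it requires a search over subspaces. We determine the sample size exponent at which this search becomes tractable. The outcome is bounded, and the $p$ covariates are independent and standardized with bounded moments. The prognostic scores are Lipschitz functions of a fixed number of indices in which no covariate dominates. The propensity score is unknown and is restricted only by overlap. From the links and the overlap bound we define an integer $k^*$. Let $n=p^{\kappa+o(1)}$ with $\kappa>1$. If $\kappa>k^*/2$, a polynomial-time estimator is uniformly consistent near the given links. If $\kappa<k^*/2$, no statistical query algorithm with polynomially many queries is, and a corresponding low-degree bound holds. The threshold is the same for all these covariate distributions, continuous or discrete. It remains the same when the link of the effect is known up to an additive constant. For normal covariates and smooth links, we also obtain polynomial convergence rates and consistent structural dimensions.

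*Key words*: central mean subspace; Edgeworth expansion; low-degree method; multiple index model; statistical query; universality.

## 1 Introduction

Observational databases record many covariates, which makes unconfoundedness more credible and adjustment more difficult. With an unknown propensity score, some structure is indispensable (Robins and Ritov, 1997). Smoothness alone gives rates for the conditional average treatment effect that deteriorate quickly with the number $p$ of covariates (Kennedy et al., 2024).

Huang and Yang (2020) proposed a double dimension reduction. They first estimate the central mean subspaces (Cook and Li, 2002) of the two prognostic scores. They then impute the missing outcomes and estimate the subspace of the effect, which may be smaller. Their method needs neither a propensity score model nor normal covariates. Its theory, however, concerns a fixed $p$ and the global minimizer of a nonconvex criterion. For large $p$, two questions remain. How many observations does a tractable method need? And does a simple effect let us avoid the first reduction?

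For ordinary regression with normal covariates, the first question has a precise answer. Damian et al. (2024, 2025) obtained the threshold $p^{\max(1,k/2)}$, where $k$ is a generative exponent, when the whole conditional law of the response depends on a few indices. Diakonikolas et al. (2025a,b) allowed adversarial label noise and obtained bounds of the forms $p^{O(k)}$ and $p^{\Omega(k)}$. Diakonikolas et al. (2026a) gave a similar qualitative correspondence for learning from positive examples. Beyond normality, Latourelle-Vigeant and Misiakiewicz (2026) treated spherically symmetric covariates, and Diakonikolas et al. (2026b) gave algorithms for log-concave covariates.

These results do not settle the causal problem, because an unrestricted propensity score can distort the covariate distribution of each arm in every direction. Moreover, we know of no matching exponents for general independent covariates, even in ordinary regression.

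In this article, we answer both questions for bounded outcomes, independent covariates, Lipschitz links and indices with no dominant coefficient. The threshold is $p^{\max(1,k^*/2)}$, where $k^*$ depends only on the links and the overlap bound. The upper bound is attained in polynomial time. The lower bound holds for statistical query algorithms and low-degree statistics, the two frameworks commonly used as evidence of computational hardness.

The result has three consequences. First, the threshold is the same for normal, uniform, binary and skewed covariates. Second, a simple effect does not lower it: even a constant effect has the same threshold as the screening of both prognostic subspaces. Third, $k^*$ can equal one in a randomized trial and be arbitrarily large when the propensity score may differ from $1/2$ by a prescribed small amount.

Our estimator combines the iterated conditioning of Diakonikolas et al. (2025a,b) with the unfolded moment tensors of Damian et al. (2025). An additional step separates out dominant coordinates, so that normal limits apply. The lower bound uses hidden directions, as in Diakonikolas et al. (2017), and needs two further ingredients. One is a joint expansion for two random projections, which shows that nonnormality leaves the exponent unchanged. It builds on the randomized central limit theorems of Klartag and Sodin (2012) and Bobkov (2020). The other is an algebraic lemma that turns an undetected prognostic direction into confounding bias.

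## 2 Methodology

### 2.1 Preliminaries

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)\in[0,1]$ the potential outcomes. We observe $n$ independent copies of $(X,A,Y)$, where $Y=Y(A)$. Write
$$\pi(x)=\mathrm{pr}(A=1\mid X=x),\qquad \mu_a(x)=E\{Y(a)\mid X=x\},\qquad \tau=\mu_1-\mu_0 .$$
For functions of $x$, the norm $\|\cdot\|$ is the $L^2$ norm under the law of $X$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. Throughout, $p\to\infty$ and $n=p^{\kappa+o(1)}$ for a fixed $\kappa>1$.

**Assumption 1.** The potential outcomes are independent of $A$ given $X$, and $c\le\pi\le1-c$ for a fixed $c\in(0,1/2]$.

**Assumption 2.** The coordinates $X^{(1)},\dots,X^{(p)}$ are independent with mean zero and variance one. For every $q$, $\sup_{p,i}E|X^{(i)}|^q<\infty$.

**Assumption 3.** For a fixed $d\ge1$, we have $\mu_a(x)=g_a(B^{\rm T}x)$ for $a=0,1$, where $B^{\rm T}B=I_d$. Every row of $B$ has norm at most $\rho_p$, where $p^{-1/4}\le\rho_p\to0$.

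The case $c=1/2$ is a randomized trial. For $c<1/2$, the propensity score may be any measurable function with the stated range. The marginal laws of the covariates are unknown and may differ from each other.

Fix a sequence of covariate laws satisfying Assumption 2. Fix also a pair $g=(g_0,g_1)$ of Lipschitz links with values in a compact subinterval of $(0,1)$. We take $g$ to be *irreducible*: there is no direction along which both links are constant.

Let $\mathcal G_\delta$ consist of the $[0,1]$-valued pairs $g'$ such that each $g'_a-g_a$ has supremum norm and Lipschitz constant at most $\delta$. We use two models.

- $\mathcal P_\delta$ contains all laws that satisfy Assumptions 1–3 with links in $\mathcal G_\delta$.
- $\mathcal Q_\delta\subset\mathcal P_\delta$ requires in addition that $Y$ be binary and that $g_1'-g_0'$ differ from $g_1-g_0$ by a constant.

The upper bound will hold on the larger model and the lower bound on the smaller one.

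### 2.2 The confounding exponent

Let $W\sim N(0,I_d)$. Call a bounded function $f$ on $\mathbb R^d$ *$k$-flat* if $f(W)$ is uncorrelated with every polynomial in $W$ of degree at most $k$. For a symmetric matrix $0\preceq\Sigma\preceq I_d$, put
$$z_\Sigma(u,w)=(I_d-\Sigma)^{1/2}u+\Sigma^{1/2}w,\qquad g_{a,u}(w)=g_a\{z_\Sigma(u,w)\}.$$
Here $u$ represents the directions already found, and $\Sigma$ is the variance of the index that they leave unexplained.

**Definition.** The matrix $\Sigma$ is *$k$-hidden* if, for every $u\in\mathbb R^d$, some measurable $\pi_u:\mathbb R^d\to[c,1-c]$ makes the three functions
$$\pi_u,\qquad \pi_u\,g_{1,u},\qquad (1-\pi_u)\,g_{0,u}\tag{1}$$
$k$-flat. The *confounding exponent* $k^*=k^*(g,c)$ is the smallest $k\ge1$ for which no nonzero matrix is $k$-hidden.

The functions in (1) are the conditional means of $A$, $AY$ and $(1-A)Y$. The definition does not involve the law of $X$.

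**Proposition 1.**

(i) The exponent $k^*$ is finite. There is $\delta_0>0$ such that $k^*(g',c)\le k^*(g,c)$ for all $g'\in\mathcal G_{\delta_0}$.

(ii) The matrix $\Sigma$ is $k$-hidden if and only if
$$E(h_0g_{0,u}+h_1g_{1,u})\le(1-2c)\,E|h+h_1g_{1,u}-h_0g_{0,u}|$$
for all $u$ and all mean-zero polynomials $h,h_0,h_1$ in $W$ of degree at most $k$.

(iii) Suppose that $g_a=\phi_a\circ Q_a$, where $Q_a$ is a polynomial and $\phi_a$ is continuous on $\mathbb R$ with $\ell_a$ monotone pieces. Then $k^*\le\max_a\ell_a\deg Q_a$ for every $c$.

### 2.3 Screening and Estimation

The procedure takes a degree $k$ as input. Split the data into batches of size $N=\lfloor n/\log^2n\rfloor$. Every round below uses fresh batches.

Let $P_j(x)$ be the tensor $x^{\otimes j}$ with every entry that has a repeated index set to zero. We regard a tensor of order $j$ as a $p\times p^{j-1}$ matrix. Define $D_0=1$ and
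$$m_t=(2D_t^2+1)^{D_t},\qquad r_t=D_tm_t^2,\qquad D_{t+1}=(D_t+3km_tr_t)(1+D_t^4).$$
Let $t_n$ be the largest $t$ with $m_t\le\log n$. Then $t_n\to\infty$ and $t_n\le\log_2\log n$.

**Step 1.** Start with $V_0=\{0\}$. For $t=0,\dots,t_n-1$, do the following.

(a) Express the projection of $x$ on $V_t$ in an orthonormal basis. Round each coordinate to the nearest point of $\{i/D_t:i\in\mathbb Z,\ |i|\le D_t^2\}$, and call the resulting vector $[x]_t\in V_t$. The level sets of $[x]_t$ are the *strata*.

(b) For each stratum $\mathcal C$, each $L\in\{A,AY,(1-A)Y\}$ and each $1\le j\le k$, average $1(X\in\mathcal C)LP_j(X)$ over two separate batches to obtain $\widehat T$ and $\widehat T'$. Take eigenvectors for the $r_t$ largest eigenvalues of
$$\widehat M=(\widehat T\widehat T'^{\rm T}+\widehat T'\widehat T^{\rm T})/2 .$$
Let $V_t^+$ be the span of $V_t$ and all these vectors.

(c) Let $Q$ be an orthonormal basis matrix of $V_t^+$, and let $J$ index its rows of norm greater than $D_t^{-2}$. Set those rows to zero. Let $G$ collect the left singular vectors of the resulting matrix whose singular values are at least $D_t^{-1}$. Define $V_{t+1}$ as the span of $G$ and the coordinate vectors indexed by $J$.

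**Step 2.** Form the strata of $V_{t_n}$ as in (a). Let $\widetilde\mu_a$ be the mean outcome of arm $a$ within each stratum, with value zero if there are no such observations. Put $\widetilde\tau=\widetilde\mu_1-\widetilde\mu_0$.

For normal covariates, two more steps refine this estimator, in the spirit of the structural adaptation of Hristache et al. (2001). They take an integer smoothness $s\ge2$ as input. For independent $\xi_0,\xi_1,\xi_2\sim N(0,I_p)$, define
$$\Gamma(f)=E\Big\{f\Big(\frac{\xi_0+\xi_1}{\sqrt2}\Big)f\Big(\frac{\xi_0+\xi_2}{\sqrt2}\Big)\xi_1\xi_2^{\rm T}\Big\}.$$
Let $\widehat\Gamma(f)$ be its symmetrized Monte Carlo estimate from $n^3$ draws.

For a $p\times r$ orthonormal matrix $G$, we use two linear spaces.

- $\mathcal F_0(G)$ contains the functions of $G^{\rm T}x$ that vanish outside $[-\log n,\log n]^r$ and are polynomials of degree less than $s$ on each cube of a regular partition with side of order $n^{-1/(2s+r)}$.
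- $\mathcal F_1(G)$ is spanned by $\mathcal F_0(G)$ and the functions $1(G^{\rm T}x\in\mathcal C)\,b^{\rm T}x$ with $b\in\mathbb R^p$. Here $\mathcal C$ ranges over a regular partition of the same large cube with side of order $1/\log n$.

A *fit* is a least squares fit within arm $a$, truncated to $[0,1]$.

**Step 3.** For each arm $a$ and each $r=0,\dots,t_n$, start from $f=\widetilde\mu_a$. Let $G$ hold the $r$ leading eigenvectors of $\widehat\Gamma(f)$, and replace $f$ by the fit in $\mathcal F_1(G)$. Repeat this $\lceil\log_2n\rceil$ times. With the last $G$, compute the fit $f_{a,r}$ in $\mathcal F_0(G)$.

**Step 4.** On a new batch, compute the average of $1(A=a)\{Y-f_{a,r}(X)\}^2$. Let $\widehat d_a$ be the smallest $r$ whose loss is within $1/\log n$ of the minimum. Let $\widehat\mu_a$ be the corresponding fit and $\widehat{\mathcal S}_a$ the span of the corresponding $G$. Put $\widehat\tau=\widehat\mu_1-\widehat\mu_0$. Finally, let $\widehat{\mathcal S}_\tau$ be spanned by the eigenvectors of $\widehat\Gamma(\widehat\tau)$ with eigenvalues above $1/\log n$.

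### 2.4 The threshold

Let $\Pi_t$ be the orthogonal projection on $V_t$.

**Theorem 1.** Suppose that $k\ge k^*$ and $\kappa>\max(1,k/2)$. Then Steps 1–2 use at most $n^{3+o(1)}$ arithmetic operations, and
$$\sup_{\mathcal P_{\delta_0}}E\big\{|(I_p-\Pi_{t_n})B|+\|\widetilde\tau-\tau\|\big\}\to0 .$$

One may take $k$ to be the largest integer below $2\kappa$. The estimator then uses no knowledge of $g$, $d$, $c$ or the covariate marginals.

For the converse we use two restricted models of computation. A *statistical query algorithm* (Feldman et al., 2017) is a possibly randomized procedure that adaptively chooses functions $\varphi(X,A,Y)\in[0,1]$. For each it receives an arbitrary number within
$$\max\big[1/n,\ \{v(1-v)/n\}^{1/2}\big]$$
of $v=E\varphi$. We call such an answer *admissible*.

A statistic has *order at most $D$* if it is a sum of square-integrable functions, each involving at most $D$ observations. This class contains all polynomials of degree $D$ and all square-integrable U-statistics of order $D$ (Brennan et al., 2021).

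**Theorem 2.** Suppose that $1<\kappa<k^*/2$. Suppose also that $c<1/2$, or that there is no direction along which $g_1-g_0$ is constant. For every $\delta>0$, there are $\epsilon,\eta>0$ such that the following hold.

(i) Every statistical query algorithm with at most $\exp(p^\eta)$ queries has an output $\check\tau$ satisfying $E\|\check\tau-\tau\|\ge\epsilon-o(1)$, for some law in $\mathcal Q_\delta$ and some admissible answers.

(ii) There are a reference law $\bar P$ and two priors $\varpi_1,\varpi_2$ on $\mathcal Q_\delta$ with the following properties. Independent draws from the two priors have effects at distance at least $2\epsilon$, with probability tending to one. Yet, uniformly over statistics $S$ of order at most $p^\eta$,
$$|E_{\varpi_i}S-E_{\bar P}S|\le o(1)\,\{\mathrm{var}_{\bar P}(S)\}^{1/2}\qquad(i=1,2).$$

**Remark 1.** The obstruction is computational. For each fixed accuracy, the regressions in $\mathcal P_\delta$ have an $L^2$ net of cardinality $\exp\{O(p)\}$. By Hoeffding's inequality and overlap, least squares over slowly refined nets is uniformly consistent for every $\kappa>1$.

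**Remark 2.** In $\mathcal Q_\delta$, the link of the effect is known up to one number. Theorem 2 shows that this knowledge gives no gain in the exponent over Step 1, which captures every prognostic direction. In this sense the first reduction of Huang and Yang (2020) cannot be bypassed, however small the subspace of the effect may be.

**Remark 3.** Take $c=1/2$ and $g_0$ constant. The problem is then multiple index regression with a binary response. The proof of Lemma S4 shows that only projections $\Sigma$ matter, so $k^*$ is the largest generative leap over proper subspaces, in the terminology of Damian et al. (2025). For such responses, and for indices as in Assumption 3, Theorems 1 and 2 extend their threshold from normal covariates to all covariates satisfying Assumption 2.

For normal covariates, let $\mathcal S_0,\mathcal S_1,\mathcal S_\tau$ be the central mean subspaces of $\mu_0,\mu_1,\tau$. Put $d_a=\dim\mathcal S_a$ and $\bar d=\max(d_0,d_1)$.

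**Theorem 3.** Suppose that $X\sim N(0,I_p)$, that $g_0$ and $g_1$ have bounded derivatives up to order $s\ge2$, that $k\ge k^*$ and that $\kappa>\max(1,k/2)$. Apply one uniformly random rotation to the covariates before Step 1. Then Steps 1–4 run in polynomial time, and the following hold uniformly over $\mathcal P_0$, without the condition on the rows of $B$.

The three estimated subspaces have the correct dimensions with probability tending to one. The operator norm errors of their projections, and the error $\|\widehat\tau-\tau\|$, are $O_{\mathbb P}(\varepsilon_n)$, where
$$\varepsilon_n=(\log n)^{\bar d+2}\big\{(p/n)^{1/2}+n^{-s/(2s+\bar d)}\big\}.$$

All proofs are in the Supplementary Material.

## 3 Examples

**Example 1** (Simple shapes). Suppose that each prognostic score is a monotone or U-shaped function of one index. The two indices may differ. By Proposition 1(iii), $k^*\le2$. Hence every $\kappa>1$ suffices, whatever the propensity score.

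**Example 2** (A constant effect). Let $d=1$ and let $g_1-g_0$ be constant. Then $k^*$ is the order of the first nonconstant term in the Hermite expansion of $g_0$, and this order can be arbitrarily large. Every law in $\mathcal Q_\delta$ has a constant effect. In a randomized trial, a difference of means estimates it at rate $n^{-1/2}$. For any $c<1/2$, the lower bounds of Theorem 2 apply to this single number whenever $1<\kappa<k^*/2$.

**Example 3** (A misleading direction). Let $d=1$ and
$$g_0(z)=\frac12+\frac{\tanh z}{3}+\frac{\sin\omega z}{8},\qquad g_1(z)=\frac12+\frac{\tanh z}{3}+\frac{\cos\omega z}{8}.$$
Then $k^*(g,1/2)=1$. For every $c<1/2$ and every $K$, however, there is $\omega$ such that $k^*(g,c)>K$. The inequality persists under small uniform perturbations of the links.

In this example the only nonzero projection, $\Sigma=1$, is not even $1$-hidden. No propensity score conceals the trend completely. It can instead make a nearby, incorrect direction look sufficient. This is why the definition of $k^*$ must range over matrices and not only over subspaces.

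## 4 Discussion

The results have several limits. First, Theorem 2 concerns two restricted classes of procedures. It is evidence about general polynomial-time algorithms, and is not an unconditional bound for them. Our estimator uses the sample directly, and we do not claim that it can be run with statistical queries at the same tolerance. Second, the boundary $\kappa=k^*/2$ is left open. Third, Theorem 1 is asymptotic and gives no useful finite-sample rate. The rates in Theorem 3 require normality, and their nonparametric term is not optimized for $\dim\mathcal S_\tau<\bar d$. Confidence intervals near the threshold and an exact exponent for dependent covariates are natural next problems.

## References

Bobkov, S. G. (2020). Edgeworth corrections in randomized central limit theorems. In *Geometric Aspects of Functional Analysis*. Springer.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

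Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory*.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30, 455–474.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025a). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025b). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

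Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ma, M. (2026a). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

Diakonikolas, I., Kane, D. M. and Ma, M. (2026b). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Symposium on Foundations of Computer Science*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* 29, 1537–1566.

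Huang, M.-Y. and Yang, S. (2020). Robust inference of conditional average treatment effects using dimension reduction. arXiv:2008.13137.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 403–419.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

# Supplementary material

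Section S1 collects notation and cited results, §S2 proves four lemmas, and §S3 proves the statements of the main text.

## S1 Additional Notation and Cited Results

Constants $C$ do not depend on $n$, $p$ or the law within the model. We write $\|\cdot\|_q$ for an $L^q$ norm and $H_\alpha$ for the Hermite polynomials. Define $\mathrm{He}_j(y;v)$ by
$$\sum_j\lambda^j\mathrm{He}_j(y;v)/j!=\exp(\lambda y-v\lambda^2/2).$$
Orthogonality of functions on $\mathbb R^d$ refers to $N(0,I_d)$. We use three published results.

**F1** (Tropp, 2016, Theorem I). Let $S$ be a sum of independent centered $p_1\times p_2$ matrices $S_i$, and let $v=\max(\|ESS^{\rm T}\|,\|ES^{\rm T}S\|)$. Then
$$(E\|S\|^2)^{1/2}\le C\{v\log(p_1+p_2)\}^{1/2}+C\log(p_1+p_2)\,(E\max_i\|S_i\|^2)^{1/2}.$$

**F2** (Györfi et al., 2002, Theorem 11.3). For $N$ observations with bounded response, truncated least squares over a linear space $\mathcal F$ has squared $L^2$ risk at most $C\dim(\mathcal F)\log N/N$ plus eight times the squared approximation error.

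The covariate law of either arm has density between $c$ and $1/c$ relative to the law of $X$. Each arm contains at least $cN/2$ observations of a batch, except with exponentially small probability. Hence a fit $\widehat f$ satisfies
$$E\|\widehat f-\mu_a\|^2\le C\Big\{\frac{\dim(\mathcal F)\log n}{N}+\inf_{f\in\mathcal F}\|f-\mu_a\|^2\Big\}.\tag{S1}$$

**F3** (Bochnak et al., 1998, Theorem 4.5.1). An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set.

We also use two elementary observations.

*Closedness.* Suppose that $g^{(j)}\to g'$ locally uniformly, $\Sigma_j\to\Sigma$ and $u_j\to u$. If $\pi_j$ makes (1) $k$-flat for $(g^{(j)},\Sigma_j,u_j)$, then any weak-star limit point of $\pi_j$ does so for $(g',\Sigma,u)$. Such a limit point exists and takes values in $[c,1-c]$. The claim follows by dominated convergence.

*Prescribing moments.* Let $\Psi$ be a vector of functions bounded by a fixed polynomial, and suppose that $\Omega=E\{e^{-|W|^2}\Psi\Psi^{\rm T}\}$ is nonsingular. For any vector $y$, the function $v(w)=e^{-|w|^2}\Psi(w)^{\rm T}\Omega^{-1}y$ satisfies
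$$E(v\Psi)=y,\qquad \sup|v|\le C\|\Omega^{-1}\|\,|y|.\tag{S2}$$

## S2 Preliminary Lemmas

**Lemma S1.** Let $\psi=\psi(X,A,Y)\in[0,1]$ be fixed and let $T=E\{\psi P_j(X)\}$. Construct $\widehat M$ from $\psi$ as in Step 1(b). Then $|T|\le C$ and, uniformly in $\psi$,
$$E\|\widehat M-TT^{\rm T}\|\le n^{o(1)}\{(p/n)^{1/2}+p^{j/2}/n\}.$$

*Proof.* For every tensor $S$ and every $q\ge2$,
$$\|\langle S,P_j(X)\rangle\|_q\le C_q|S|.\tag{S3}$$
To see this, group the monomials by their largest index. This gives a martingale sum $\sum_iX^{(i)}Q_i$, where $Q_i$ is multilinear of degree $j-1$ in the earlier coordinates. Burkholder's and Minkowski's inequalities bound its squared $L^q$ norm by $C_q\sum_i\|Q_i\|_q^2$, and induction gives (S3). Taking $S=T$ yields $|T|^2\le C|T|$.

Put $\xi=\psi P_j(X)-T$. It also satisfies (S3). If $\bar\xi$ and $\bar\xi'$ are its two batch averages, then
$$\widehat T\widehat T'^{\rm T}-TT^{\rm T}=\bar\xi T^{\rm T}+T\bar\xi'^{\rm T}+\bar\xi\bar\xi'^{\rm T}.$$

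Fix a $p\times p^{j-1}$ matrix $G$ and a unit vector $b\in\mathbb R^p$. Apply (S3) to each entry and use $|G|^2\le p\|G\|^2$. This gives
$$E|G\xi^{\rm T}b|^2\le Cp\|G\|^2,\qquad E|\xi G^{\rm T}b|^2\le Cp\|G\|^2,\qquad \big\|\,|\xi G^{\rm T}|\,\big\|_q\le C_qp\|G\|.$$
The $L^q$ norm of a maximum of $N$ copies is at most $N^{1/q}$ times that of one copy. Since $q$ is arbitrary and $p\le N$, F1 gives
$$E\|\bar\xi G^{\rm T}\|\le n^{o(1)}(p/N)^{1/2}\|G\|.$$

Similarly, $\|E\xi\xi^{\rm T}\|\le Cp^{j-1}$, $\|E\xi^{\rm T}\xi\|\le Cp$ and $\|\,|\xi|\,\|_q\le C_qp^{j/2}$. Therefore
$$E\|\bar\xi'\|\le n^{o(1)}\{\max(p,p^{j-1})/N\}^{1/2}.$$
Use $G=T$ for the two linear terms. For the last term, condition on the second batch and use $G=\bar\xi'$. ∎

The next lemma is the reason why the lower bound does not depend on the marginals. Take $d$ disjoint blocks $X_{[1]},\dots,X_{[d]}$ of $m$ coordinates each. For unit vectors $\theta=(\theta_1,\dots,\theta_d)$ in $\mathbb R^m$, put $W_\theta=(\theta_l^{\rm T}X_{[l]})_{l\le d}$. Let $\zeta,\zeta'\sim N(0,I_d)$ be independent of each other and of everything else.

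**Lemma S2.** Fix an integer $K\ge1$ and $\eta\in(0,1/8)$, and let $\sigma=m^{-K}$. Let the components of $\theta$ and $\theta'$ be independent and uniform on the sphere. For large $m$, the following holds outside a set of pairs $(\theta,\theta')$ of probability at most $\exp(-m^\eta)$. For every $f$ with $|f|\le1$ that is orthogonal to all polynomials of degree less than $K$,
$$|E\{f(W_\theta+\sigma\zeta)f(W_{\theta'}+\sigma\zeta')\}|\le Cm^{-K/2+2K\eta}.$$

*Proof.* First consider one block. Let $a_i\in\mathbb R^2$ contain the $i$th coordinates of its two unit vectors, and let $\varphi_i$ be the characteristic function of its $i$th covariate. The two projections have joint characteristic function $\chi(\lambda)=\prod_i\varphi_i(\lambda^{\rm T}a_i)$. Put $\beta=m^{-1/4+\eta}$.

*Small frequencies.* By concentration on the sphere, we may assume that $\max_i|a_i|\le2m^{-1/2+\eta}$ and that the two unit vectors have inner product at most $\beta^2$ in absolute value. The excluded probability is $O\{m\exp(-m^{2\eta}/2)\}$.

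A joint cumulant of order $j\ge4$ is then $O(m\cdot m^{j(-1/2+\eta)})=O(\beta^j)$. A joint cumulant of order three is a sum of $m$ terms of size $O(m^{-3/2+3\eta})$. Replacing $a_i$ by $-a_i$ preserves the joint law and reverses the sign of the $i$th term. By Hoeffding's inequality, these cumulants are at most $\beta^3$ in absolute value, except with probability $C\exp(-m^{1/2}/C)$.

For $|\lambda|\le m^\eta$, the arguments $\lambda^{\rm T}a_i$ tend uniformly to zero and $\beta|\lambda|\le1$. Expand $\log\chi$ to order $J=16K$ and exponentiate. We obtain
$$\chi(\lambda)=e^{-|\lambda|^2/2}\Big[\sum_{|\alpha|\le J}b_\alpha(\mathrm i\lambda)^\alpha+O\{(\beta|\lambda|)^{J+1}\}\Big],\qquad |b_\alpha|\le C\beta^{|\alpha|}.\tag{S4}$$

*Intermediate frequencies.* Write the unit vectors as $\gamma/|\gamma|$ and $\gamma'/|\gamma'|$, with $\gamma,\gamma'$ standard normal. Except with exponentially small probability, both norms lie in $[m^{1/2}/2,2m^{1/2}]$.

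Let $\Delta$ be the difference of two independent copies of the $i$th covariate. By the Paley–Zygmund inequality, $\mathrm{pr}(|\Delta|\ge1)$ is bounded below. Averaging over $\gamma,\gamma'$ gives
$$E|\varphi_i(\lambda_1\gamma_i+\lambda_2\gamma_i')|^2=Ee^{-|\lambda|^2\Delta^2/2}\le\exp\{-\min(|\lambda|^2,1)/C\}.$$
Multiply over $i$ and integrate over $m^{\eta-1/2}/2\le|\lambda|\le m^{K+1}$. Rescale by $|\gamma|$ and $|\gamma'|$, and apply Markov's inequality. With a larger $C$, it follows that
$$\int_{m^\eta\le|\lambda|\le m^{K+1}}|\chi(\lambda)|^2\,d\lambda\le\exp(-m^{2\eta}/C),$$
except with probability $\exp(-m^{2\eta}/C)$.

*Inversion.* Adding the normal noise multiplies $\chi$ by $e^{-\sigma^2|\lambda|^2/2}$. This factor is $1+O(\sigma^2|\lambda|^2)$, and it makes the region $|\lambda|>m^{K+1}$ negligible. Let $\phi$ denote the standard normal density. Since $\beta^{J}\le m^{-2K}$, Plancherel's theorem and (S4) show that the density of the noisy pair is within $O(m^{-2K})$ in $L^2$ of
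$$\phi\sum_{|\alpha|\le J}b_\alpha H_\alpha .$$
The $L^1$ distance is $O(m^{-K})$. This follows from the Cauchy–Schwarz inequality on the disc of radius $m^K$ and Chebyshev's inequality outside it.

The $d$ blocks are independent. Hence the joint density on $\mathbb R^{2d}$ is within $O(m^{-K})$ in $L^1$ of a finite sum
$$\phi(w)\phi(w')\sum_{\alpha,\alpha'} b_{\alpha\alpha'}H_\alpha(w)H_{\alpha'}(w'),\qquad |b_{\alpha\alpha'}|\le C\beta^{|\alpha|+|\alpha'|}.$$
Integrating against $f(w)f(w')$ leaves only the terms with $|\alpha|\ge K$ and $|\alpha'|\ge K$. The result is $O(\beta^{2K}+m^{-K})$, as claimed. ∎

**Lemma S3.** Let $f\not\equiv0$ be bounded, continuous and orthogonal to all polynomials of degree at most $k$. Then the functions $H_\alpha$ and $fH_\alpha$, for $|\alpha|\le k$, are linearly independent.

*Proof.* Otherwise $fb=a$ for nonzero polynomials $a,b$ of degree at most $k$. By continuity we may cancel common factors and assume that $a$ and $b$ are coprime.

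Suppose that $b$ changes sign. Then so does one of its irreducible factors. Since $a=fb$ vanishes on the zero set of that factor, F3 contradicts coprimality. Thus $b$ has constant sign. But
$$0=E\{f(W)a(W)\}=E\{f^2(W)b(W)\},$$
which forces $f\equiv0$. ∎

**Lemma S4.** Suppose that some nonzero matrix is $k$-hidden for $g$. Suppose also that $c<1/2$, or that there is no direction along which $g_1-g_0$ is constant. For every small $\delta>0$, there are a nonzero $\Sigma$, a pair $g'\in\mathcal G_\delta$ and functions $\pi_u,\pi_u'$ with values in $[c,1-c]$ such that:

(a) $g_1'-g_0'$ differs from $g_1-g_0$ by a constant;

(b) for every $u$, the triples (1) for $(g,\pi_u)$ and $(g',\pi_u')$ are $k$-flat and have the same means;

(c) for independent $U,W,W'\sim N(0,I_d)$,
$$E\{(g_{1,U}-g_{0,U})(W)-(g'_{1,U}-g'_{0,U})(W')\}^2>0 .$$

*Proof.* Let $\Sigma\ne0$ be $k$-hidden. Suppose first that $g_1-g_0$ is not constant along the range of $\Sigma$. Take $g'=g$ and $\pi_u'=\pi_u$. Since $z_\Sigma$ is onto, (c) follows by continuity.

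Otherwise $c<1/2$, and $g_{1,u}-g_{0,u}$ is a constant $t_u$ for every $u$. The function
$$g_{0,u}=\pi_ug_{1,u}+(1-\pi_u)g_{0,u}-t_u\pi_u$$
is therefore $k$-flat.

We may replace $\Sigma$ by the projection $\Pi$ on its range. Indeed, flatness of all $g_{0,u}$ is equivalent to the following property. For each $z\in\mathrm{range}(I_d-\Sigma)$, the map
$$y\mapsto Eg_0(z+y+\Sigma^{1/2}W),\qquad y\in\mathrm{range}(\Sigma),$$
has vanishing derivatives of orders $1,\dots,k$ at zero. Average this property over $z\sim N(z_0,\Pi-\Sigma)$ with $z_0\in\ker\Sigma$. This law is supported on $\mathrm{range}(I_d-\Sigma)$, and the average gives the same property for $\Pi$. From now on, $\Sigma=\Pi$.

Choose a nonzero function $f^*$ of one coordinate in $\mathrm{range}(\Pi)$ that is orthogonal to polynomials of degree at most $k$. A suitable combination of $k+2$ smooth bumps with disjoint supports has this property. Scale it so that its supremum norm and Lipschitz constant are at most $\delta/2$. For $0<\epsilon_0\le\delta/4$, put
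$$g_0'=g_0+f^*-2\epsilon_0,\qquad g_1'=g_1+f^*+2\epsilon_0 .$$
Then (a) and (c) hold.

Let $f_u=g_{0,u}-Eg_{0,u}(W)$. For each $u$, at least one of $f_u$ and $f_u+f^*$ has $L^2$ norm at least $\|f^*\|_2/2$. Choose one that does and call it $f$. All such $f$ lie in one set of uniformly bounded, uniformly Lipschitz functions that satisfy this norm bound and are orthogonal to polynomials of degree at most $k$. That set is compact in $L^2$.

By Lemma S3, the matrices $\Omega$ for $\Psi=(H_\alpha,fH_\alpha)_{|\alpha|\le k}$ are therefore uniformly nonsingular. For $\epsilon_0$ small enough, independently of $u$, (S2) gives a function $v$ with $|v|\le1/2-c$ and
$$E(vH_\alpha)=0,\qquad E(vfH_\alpha)=\epsilon_0\,1(\alpha=0)\qquad(|\alpha|\le k).$$

Write $\bar g_a=Eg_{a,u}(W)$. If $f=f_u$, take $\pi_u=1/2+v$ and $\pi_u'=1/2$. Both triples are then $k$-flat with means
$$(1/2,\ \bar g_1/2+\epsilon_0,\ \bar g_0/2-\epsilon_0).$$
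If $f=f_u+f^*$, take $\pi_u=1/2$ and $\pi_u'=1/2-v$. Both triples are then $k$-flat with means $(1/2,\bar g_1/2,\bar g_0/2)$. This proves (b). ∎

## S3 Proofs of the Main Results

### S3.1 Proof of Proposition 1

(i) We first show that nonzero matrices $\Sigma_j$ that are $1$-hidden for pairs $g^{(j)}\in\mathcal G_{\delta_j}$, with $\delta_j\to0$, cannot tend to zero. Suppose that they do. Put $\sigma_j=\|\Sigma_j^{1/2}\|$, and pass to a subsequence with $\Sigma_j^{1/2}/\sigma_j\to R\ne0$.

Fix a point $z$ at which $g$ is differentiable. Since $I_d-\Sigma_j$ is invertible, $z=(I_d-\Sigma_j)^{1/2}u_j$ for some $u_j$. The corresponding functions $\pi_j$ satisfy
$$E\big[\pi_j(W)\{g_1^{(j)}(z+\Sigma_j^{1/2}W)-g_1^{(j)}(z)\}W\big]=0 .$$
Divide by $\sigma_j$ and take a weak-star limit point $\pi_\infty\ge c$. Dominated convergence gives $E(\pi_\infty WW^{\rm T})R\nabla g_1(z)=0$, so $R\nabla g_1(z)=0$. The same argument applies to $g_0$. As $g$ is differentiable almost everywhere, this contradicts irreducibility.

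By this fact and closedness, the nonzero $k$-hidden matrices for $g$ form a compact set, which decreases in $k$. If all these sets were nonempty, some $\Sigma\ne0$ would belong to all of them. For every $u$, a weak-star limit would then make (1) flat of every order, hence constant. Both links would be constant along the range of $\Sigma$, a contradiction. Thus $k^*<\infty$.

If no $\delta_0$ existed, there would be nonzero $k^*$-hidden matrices for pairs $g^{(j)}\in\mathcal G_{1/j}$. Any limit point would be nonzero and $k^*$-hidden for $g$, which is impossible.

(ii) As $\pi_u$ varies, the Hermite coefficients of orders $1,\dots,k$ of the triple (1) fill a compact convex set. This set contains zero if and only if every linear functional has a nonpositive minimum on it. The minimum of $E\{\pi_uh+\pi_ug_{1,u}h_1+(1-\pi_u)g_{0,u}h_0\}$ is
$$\tfrac12E(h_0g_{0,u}+h_1g_{1,u})-(\tfrac12-c)E|h+h_1g_{1,u}-h_0g_{0,u}| .$$

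(iii) Let $k=\max_a\ell_a\deg Q_a$, and let $\Sigma$ be $k$-hidden. Put $y=E(\pi_ug_{1,u})/E\pi_u$. Then $\pi_u(g_{1,u}-y)$ is orthogonal to all polynomials of degree at most $k$.

The function $\phi_1-y$ changes sign at most $\ell_1$ times. Hence some polynomial $q$ of degree at most $\ell_1$ satisfies $(\phi_1-y)q>0$ wherever $\phi_1\ne y$. Testing against $q[Q_1\{z_\Sigma(u,w)\}]$ shows that $g_{1,u}\equiv y$. Likewise $g_{0,u}$ is constant. Irreducibility gives $\Sigma=0$. ∎

### S3.2 Proof of Theorem 1

In Step 1(c), $|J|\le D_t^4\dim V_t^+$. By induction, $\dim V_t\le D_t$, and there are at most $m_t\le\log n$ strata. Since $p^k\le n^2$ for large $n$, each tensor average, matrix product and eigendecomposition costs $n^{3+o(1)}$ operations at most. This proves the operation count.

By Lemma S1 and a union bound, there is $\eta>0$ such that, with probability tending uniformly to one, every matrix $\widehat M$ is within $n^{-\eta}$ of its target $TT^{\rm T}$. The target has bounded trace, so its $(r_t+1)$th eigenvalue is at most $C/r_t$. On this event, Weyl's inequality shows that every tensor $T$ of round $t$ satisfies
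$$|T^{\rm T}b|^2\le(C/r_t+2n^{-\eta})|b|^2\qquad\text{for all }b\perp V_t^+.\tag{S5}$$

Put $\Delta_t=|(I_p-\Pi_t)B|$. Take any sequence of laws in $\mathcal P_{\delta_0}$ and any sequence of samples satisfying (S5). It suffices to show that $\Delta_{t_n}\to0$ along a further subsequence of every subsequence. Expectations below refer to a new observation.

*A round with little progress.* Let $\Pi_t^+$ project on $V_t^+$, and put $\Delta_t^+=|(I_p-\Pi_t^+)B|\le\Delta_t$. Step 1(c) ensures that $\|(I_p-\Pi_{t+1})Q\|\le1/D_t$. Therefore
$$\Delta_{t+1}\le\Delta_t^++d^{1/2}/D_t.\tag{S6}$$
Since $D_{t+1}\ge2D_t$, summation gives $\sum_t(\Delta_t-\Delta_t^+)\le3d^{1/2}$. Choose $t\in[t_n/2,t_n)$ with $\Delta_t-\Delta_t^+\le C/t_n$. Then
$$|\Pi_t^+(I_p-\Pi_t)B|^2=\Delta_t^2-(\Delta_t^+)^2\to0.\tag{S7}$$

The matrix $G$ that defines $V_t$ vanishes on $J$. Its other rows have norm at most $D_{t-1}^{-2}/D_{t-1}^{-1}=1/D_{t-1}$. Hence each row of $\Pi_tB$ either equals a row of $B$ or has norm at most $1/D_{t-1}$. The largest rows of $\Pi_tB$ and $(I_p-\Pi_t)B$ therefore tend to zero.

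*Vanishing moments.* Put $Z_n'=B^{\rm T}\Pi_tX$ and $Z_n''=B^{\rm T}(I_p-\Pi_t)X$. Fix a unit vector $a\in\mathbb R^d$, and let $b=(I_p-\Pi_t)Ba$ and $b'=\Pi_t^+b$. By (S7), $|b'|\to0$. For each tensor $T$ of round $t$, symmetry gives
$$|\langle T,b^{\otimes j}-b'^{\otimes j}\rangle|\le j\,|T^{\rm T}(b-b')| .$$
Let $\varphi$ be bounded and Lipschitz on $\mathbb R^d$. Sum over the strata, and use (S5) for the difference and (S3) for the term in $b'$. For each $L$ and each $1\le j\le k$,
$$\big|E\{L\,\varphi(B^{\rm T}[X]_t)\langle P_j(X),b^{\otimes j}\rangle\}\big|\le Cm_t(r_t^{-1}+n^{-\eta})^{1/2}+C|b'|^j\to0 .$$

Bounded fourth moments give $E|[X]_t-\Pi_tX|^2\le C/D_t$. We may therefore replace $B^{\rm T}[X]_t$ by $Z_n'$.

Next put $s_l=\sum_i(b_iX^{(i)})^l$. As formal power series,
$$\sum_j\frac{\lambda^j}{j!}\langle P_j(X),b^{\otimes j}\rangle=\prod_i(1+\lambda b_iX^{(i)})=\exp\Big\{\sum_{l\ge1}\frac{(-1)^{l-1}\lambda^ls_l}{l}\Big\}.$$
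Since $\max_i|b_i|\to0$, we have $s_2-|b|^2\to0$ and $s_l\to0$ for $l\ge3$, in every $L^q$. Write $\Sigma_n=B^{\rm T}(I_p-\Pi_t)B$. We conclude that
$$E\{L\,\varphi(Z_n')\,\mathrm{He}_j(a^{\rm T}Z_n'';a^{\rm T}\Sigma_na)\}\to0.\tag{S8}$$

*The limit.* Pass to a subsequence along which $\Sigma_n\to\Sigma$, the links converge locally uniformly to some $g'\in\mathcal G_{\delta_0}$, and $(Z_n',Z_n'',A)$ converges in law to a vector $(Z',Z'',A)$. By Lindeberg's theorem, $Z'$ and $Z''$ are independent centered normal vectors with variances $I_d-\Sigma$ and $\Sigma$. Overlap passes to the limit, so $\pi_\infty(Z',Z'')=E(A\mid Z',Z'')$ lies in $[c,1-c]$.

In (S8), replace $Y$ by its conditional mean $\mu_A(X)$. All moments are bounded, so we may pass to the limit. The function $\varphi$ is arbitrary. By polarization, the polynomials $\mathrm{He}_j(a^{\rm T}Z'';a^{\rm T}\Sigma a)$ with $1\le j\le k$ span the mean-zero polynomials in $Z''$ of degree at most $k$. Hence, for almost every $u$, the function
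$$\pi_u(w)=\pi_\infty\{(I_d-\Sigma)^{1/2}u,\ \Sigma^{1/2}w\}$$
makes the triple (1) for $g'$ uncorrelated with all such polynomials in $\Sigma^{1/2}W$. The triple depends on $W$ only through $\Sigma^{1/2}W$, so it is $k$-flat.

By closedness, a suitable $\pi_u$ exists for every $u$. Thus $\Sigma$ is $k$-hidden for $g'$, and Proposition 1(i) gives $\Sigma=0$. It follows that $\Delta_t^2=\mathrm{tr}\,\Sigma_n\to0$. By (S6), $\Delta_{t_n}\to0$ as well.

Finally, the Lipschitz property shows that $\mu_a$ is within $C(\Delta_{t_n}+D_{t_n}^{-1/2})$ of a function that is constant on the final strata. There are at most $\log n$ strata, so (S1) completes the proof. ∎

### S3.3 Proof of Theorem 2

Let $K=k^*$, so that $K>2\kappa$. We may take $\delta$ so small that all links in $\mathcal G_\delta$ are bounded away from zero and one. Apply Lemma S4 with $k=K-1$.

*The priors.* Put $m=\lfloor p/(2d)\rfloor$ and $\sigma=m^{-K}$. Use $d$ blocks of $m$ coordinates to form $W_\theta$. Let $U\in\mathbb R^d$ hold the sums over $d$ further blocks, each divided by $m^{1/2}$. Let $[U]$ be $U$ rounded to $\sigma\mathbb Z^d$.

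Draw the components of $\theta$ uniformly, conditional on all their coordinates being at most $m^{-1/3}$ in absolute value. The conditioning event has probability tending to one. Define $B_\theta$ by $B_\theta^{\rm T}X=z_\Sigma(U,W_\theta)$. It satisfies Assumption 3 for large $p$.

Under $P_\theta$, let $Y$ be binary with regressions $g_a(B_\theta^{\rm T}X)$, and let the propensity score be
$$E_\zeta\,\pi_{[U]}(W_\theta+\sigma\zeta).$$
Define $P_\theta'$ in the same way from $g'$ and $\pi_u'$. These two families define priors $\varpi_1$ and $\varpi_2$ on $\mathcal Q_\delta$.

For independent draws, $\theta_l^{\rm T}\theta_l'\to0$ in probability. By Lindeberg's theorem, $(U,W_\theta,W_{\theta'})$ is then asymptotically standard normal. Lemma S4(c) therefore gives $\epsilon>0$ such that the two effects are at distance at least $2\epsilon$ with probability tending to one.

*The reference law.* For $l\in\{0,1\}^2$, let $F_l(u,w)$ be the probability of $(A,Y)=l$ determined by $\pi_u(w)$, $g_{0,u}(w)$ and $g_{1,u}(w)$. It is an affine function of the triple (1). Put
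$$\bar F_l(u)=EF_l(u,W),\qquad f_{l,u}=F_l(u,\cdot)-\bar F_l(u).$$
Each $f_{l,u}$ is orthogonal to all polynomials of degree less than $K$, and each $\bar F_l$ is bounded away from zero. Under $\bar P$, let $X$ have its given law and let $(A,Y)$ have conditional probabilities $\bar F_l([U])$. By Lemma S4(b), both families lead to the same $\bar P$. The following calculations apply to either family.

Since the links are Lipschitz,
$$P_\theta\{(A,Y)=l\mid X\}-\bar F_l([U])=E_\zeta f_{l,[U]}(W_\theta+\sigma\zeta)+O(\sigma).$$
Let $\ell_\theta=dP_\theta/d\bar P$ and $R(\theta,\theta')=E_{\bar P}\{(\ell_\theta-1)(\ell_{\theta'}-1)\}$. Then $|R|\le C$, and
$$R(\theta,\theta')=\sum_lE\Big\{\frac{f_{l,[U]}(W_\theta+\sigma\zeta)\,f_{l,[U]}(W_{\theta'}+\sigma\zeta')}{\bar F_l([U])}\Big\}+O(\sigma).$$
Condition on $U$ and apply Lemma S2 with a sufficiently small exponent. Since $K/2>\kappa$, there is $\eta>0$ such that, for large $p$,
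$$\mathrm{pr}\{|R(\theta,\theta')|>n^{-1-\eta}\}\le\exp(-p^{3\eta}).\tag{S9}$$
The remaining deductions follow the usual arguments of Brennan et al. (2021) and Feldman et al. (2017).

*Proof of (ii).* The likelihood ratio of the sample is the prior mean of a product of $n$ factors $1+(\ell_\theta-1)$. Expand this product. By the Hoeffding decomposition, its projection on the centered statistics of order at most $D\le p^\eta$ has squared norm
$$\sum_{j=1}^{D}\binom njE\{R(\theta,\theta')^j\}\le\sum_{j\ge1}n^{-j\eta}+D(Cn)^D\exp(-p^{3\eta})\to0 .$$
The Cauchy–Schwarz inequality gives (ii).

*Proof of (i).* Fix a query $\varphi$. Put $v=E_{\bar P}\varphi$, $v_\theta=E_{P_\theta}\varphi$ and $b^2=\mathrm{var}_{\bar P}(\varphi)$. If $b=0$, then $v_\theta=v$, so suppose that $b>0$. If $v$ is not admissible under $P_\theta$, then
$$b^2\le v(1-v)\le v_\theta(1-v_\theta)+|v_\theta-v|\le2n(v_\theta-v)^2 .$$
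Let $\Theta$ be the set of such $\theta$ with $v_\theta>v$, and let $\nu$ be its prior probability. By the Cauchy–Schwarz inequality and (S9),
$$\frac{\nu b}{(2n)^{1/2}}\le E_{\bar P}\Big\{(\varphi-v)\int_\Theta(\ell_\theta-1)\,d\varpi_i\Big\}\le b\,\{\nu^2n^{-1-\eta}+C\exp(-p^{3\eta})\}^{1/2}.$$
Hence $\nu^2\le Cn\exp(-p^{3\eta})$. The same bound holds for the set with $v_\theta<v$.

Now answer each query by its mean under $\bar P$ whenever that answer is admissible, and by its true mean otherwise. Condition on the random seed of the algorithm. Take a union bound over the at most $\exp(p^\eta)$ queries that it makes when all answers are means under $\bar P$. With probability tending to one, it returns the same output for independent draws from $\varpi_1$ and $\varpi_2$. Its two errors then sum to at least $2\epsilon$, which proves (i). ∎

### S3.4 Proof of Theorem 3

The rotation preserves the law of $X$. With probability tending to one, all rows of the rotated $B$ have norm at most $p^{-1/4}$. The proof of Theorem 1 therefore gives $E\|\widetilde\mu_a-\mu_a\|\to0$ uniformly. Since $r\le t_n\le\log_2\log n$, all the linear spaces have polynomial dimension, and the running time is polynomial.

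*Properties of $\Gamma$.* We have $\Gamma(f)=E\{v_f(\xi_0)v_f(\xi_0)^{\rm T}\}$, where
$$v_f(x)=E\big[f\{(x+\xi_1)/\sqrt2\}\,\xi_1\big]=\nabla_xEf\{(x+\xi_1)/\sqrt2\}.$$
Normal convolution is injective on bounded functions. Hence the range of $\Gamma(f)$ is the central mean subspace of $f$. For $f=\mu_0,\mu_1,\tau$, the nonzero eigenvalues of $\Gamma(f)$ depend only on $g$.

For $|f|,|f'|\le1$, Bessel's inequality and a variance calculation give
$$\|\Gamma(f)-\Gamma(f')\|\le2\|f-f'\|,\qquad E\|\widehat\Gamma(f)-\Gamma(f)\|\le pn^{-3/2}\le n^{-1/2}.\tag{S10}$$

Let $B_a$ be an orthonormal basis of $\mathcal S_a$, and put $e(G)=\|(I_p-GG^{\rm T})B_a\|$. Suppose that $G$ holds the $d_a$ leading eigenvectors of $\widehat\Gamma(f)$. By Weyl's inequality, every remaining eigenvalue is at most $\|\widehat\Gamma(f)-\Gamma(\mu_a)\|$ in absolute value. Thus $\|(I_p-GG^{\rm T})\Gamma(\mu_a)\|$ is at most twice that quantity, and
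$$e(G)\le C\|\widehat\Gamma(f)-\Gamma(\mu_a)\|.\tag{S11}$$

*Contraction at $r=d_a$.* The case $d_a=0$ needs no iteration, so let $d_a\ge1$. Write $\mu_a(x)=h(B_a^{\rm T}x)$ and $\Delta=(I_p-GG^{\rm T})B_a$. Taylor's theorem gives
$$\mu_a(x)=h(B_a^{\rm T}GG^{\rm T}x)+\nabla h(B_a^{\rm T}GG^{\rm T}x)^{\rm T}\Delta^{\rm T}x+O(|\Delta^{\rm T}x|^2).$$
Approximate the first term by its Taylor polynomial on each fine cube. In the second term, replace the gradient by its value at the center of each coarse cube. The probability outside the large cube is smaller than any power of $1/n$. With $e=e(G)$, this gives
$$\inf_{\mathcal F_1(G)}\|f-\mu_a\|\le C(\varepsilon_n+e/\log n+e^2),\qquad\inf_{\mathcal F_0(G)}\|f-\mu_a\|\le C(\varepsilon_n+e).$$
Both spaces have dimension at most $C(\log n)^{2d_a}\{p+n^{d_a/(2s+d_a)}\}$.

Let $e_0,e_1,\dots$ be the successive values of $e(G)$. By (S1), (S10) and (S11), we have $Ee_0\to0$ and
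$$E(e_{l+1}\mid\text{past})\le C(\varepsilon_n+e_l/\log n+e_l^2).$$
Choose a constant $e_*>0$ such that, for large $n$, the right side is at most $e_l/2+C\varepsilon_n$ whenever $e_l\le e_*$. Put $a_l=E\{e_l\,1(e_0,\dots,e_{l-1}\le e_*)\}$. Then $a_{l+1}\le a_l/2+C\varepsilon_n$.

The probability that some iterate exceeds $e_*$ is at most
$$\sum_la_l/e_*\le C(a_0+\varepsilon_n\log n)\to0 .$$
At the last iterate, $a_l\le C\varepsilon_n$. Hence $e(G)=O_{\mathbb P}(\varepsilon_n)$, and (S1) gives $\|f_{a,d_a}-\mu_a\|=O_{\mathbb P}(\varepsilon_n)$.

*Selection.* If $r<d_a$, then $\Gamma(f_{a,r})$ has rank at most $r$. By (S10), $\|f_{a,r}-\mu_a\|$ is bounded below by a positive constant.

By Hoeffding's inequality, all validation losses are within $n^{-1/3}$ of their means with probability tending to one. Up to a common constant, these means are
$$E\big[\mathrm{pr}(A=a\mid X)\{f_{a,r}(X)-\mu_a(X)\}^2\big].$$
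Since $\varepsilon_n=o(1/\log n)$, Step 4 accepts $r=d_a$ and rejects every smaller $r$. Finally, (S10) gives $\|\widehat\Gamma(\widehat\tau)-\Gamma(\tau)\|=O_{\mathbb P}(\varepsilon_n)$. Weyl's inequality and the argument for (S11) prove the claims about $\widehat{\mathcal S}_\tau$. ∎

### S3.5 Verification of Examples 2 and 3

In Example 2, the proof of Lemma S4 shows that a nonzero $k$-hidden matrix forces $g_0$ to be $k$-flat. Conversely, if $g_0$ is $k$-flat, then $\Sigma=1$ is $k$-hidden with $\pi_u=1/2$. The bump construction in that proof gives nonconstant links that are flat of any prescribed order.

In Example 3, $E(W\tanh W)=E\,\mathrm{sech}^2W\ge Ee^{-W^2}=3^{-1/2}$. For every function $\pi$ with values in $[0,1]$,
$$E[W\{\pi g_1+(1-\pi)g_0\}]\ge3^{-3/2}-1/8>0 .$$
Hence $\Sigma=1$ is never $1$-hidden. If $0<\Sigma<1$ were $1$-hidden for $c=1/2$, a normal convolution of $g_0$ would have zero derivative everywhere. Then $g_0$ would be constant. Thus $k^*(g,1/2)=1$.

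Now let $c<1/2$ and $\Sigma=\sigma^2\in(0,1)$. Put $\Psi_u=(H_j,\ g_{0,u}H_j,\ g_{1,u}H_j)_{1\le j\le K}$. The function $\pi_u=1/2+v$ makes (1) $K$-flat exactly when $E(v\Psi_u)=y_u$, where
$$y_u=\big(0,\ E(g_{0,u}H_j)/2,\ -E(g_{1,u}H_j)/2\big)_{1\le j\le K}.$$

For fixed $\sigma$, integration by parts shows that the oscillating integrals tend to zero as $\omega\to\infty$, uniformly in $u$. Hence $|y_u|\le C_K\sigma+o(1)$. Let $b=1/2+\tanh\{z_\Sigma(u,W)\}/3$. Evaluated at the coefficients of polynomials $(h,h_0,h_1)$, the quadratic form of $\Omega$ differs by a uniformly vanishing amount from
$$E\,e^{-W^2}\big[\{h+b(h_0+h_1)\}^2+(h_0^2+h_1^2)/128\big].$$
Since $0\le b\le1$, the smallest eigenvalue of this form is bounded below by a positive constant that depends only on $K$.

Choose $\sigma$ small and then $\omega$ large. By (S2), the required $v$ exists with $|v|\le(1/2-c)/2$ for all $u$. Small uniform changes of the links alter $y_u$ and $\Omega$ only slightly, uniformly in $u$. Thus $\sigma^2$ remains $K$-hidden under such changes, and $k^*>K$. ∎
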